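\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KKTgap}{\textup{\texttt{KKT-gap}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\title{Feedback Linearization Escapes Constrained Saddle Points\\ Without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback linearization (FL) solves nonconvex constrained problems by treating the Lagrange multipliers as control inputs, and it is known to find first-order Karush-Kuhn-Tucker (KKT) points. We study when it also escapes saddle points. An active inequality with a zero multiplier can make the dynamics nondifferentiable at the saddle, so the stable manifold theorem does not apply. We show that the outcome depends on the control gain $k$. In dimension $n$, almost every trajectory avoids the saddles whose negative curvature exceeds $(n-1)k$, apart from finitely many resonant gains per saddle. Conversely, in even dimension a saddle with any curvature below $(n-2)k$ can attract an open set. One problem-independent gain schedule removes both the threshold and the resonances: FL then avoids all strict saddles without strict complementarity, noise or Hessian information. For analytic problems with a compact regular feasible set, almost every trajectory starting near that set converges to a second-order KKT point. For affine constraints we obtain the same conclusion for a damped projected gradient method.
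\end{abstract}

\section{Introduction}
Large nonconvex constrained problems, such as those in power systems and safe learning, are often solved with first-order methods. Such methods certify stationarity, which does not distinguish a minimizer from a saddle. Without constraints, dynamical systems theory closes much of this gap: gradient descent avoids strict saddles from almost every initial point \cite{lee,panageas}. The proof linearizes the dynamics at the saddle and applies the stable manifold theorem.

A recent line of work designs constrained methods as feedback systems in which the multiplier is the input and the constraint value is the output \cite{cerone,allibhoy,muehlebach}. Zhang, Raghunathan, Shamma and Li \cite{zhang} analyzed the controller given by feedback linearization (FL). They extended it to inequalities, related it to Sequential Quadratic Programming (SQP), and proved an $O(1/\sqrt T)$ rate for the first-order KKT gap. The first limitation they list is that this guarantee does not exclude saddle points.

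Inequality constraints are the main obstacle to removing this limitation. If every active inequality has a positive multiplier (\emph{strict complementarity}), then near a regular KKT point the FL vector field is smooth and the classical argument applies. Otherwise the controller may switch between active sets infinitely often, arbitrarily close to the saddle. Existing avoidance results for projection and proximal methods exclude this situation by assuming an active manifold \cite{davis,bianchi}.

This leaves three questions. The first is whether FL avoids strict saddles without strict complementarity. The second is whether the control gain, which plays a minor role in the first-order theory, affects the answer. The third is whether one choice of controller works for all saddles at once, and whether it survives discretization.

\paragraph{Our contributions.}
\begin{enumerate}[itemsep=0pt]
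\item We attach an explicit \emph{escape index} to a KKT point and a gain $k$, and prove that FL avoids the nonresonant points of positive index. These include the nonresonant saddles with negative curvature above $(n-1)k$ (Section \ref{sec:avoid}).
\item We show that the index criterion is sharp. A strict saddle whose index is negative, however slightly, can attract an open set of initial points under all the assumptions of \cite{zhang} (Section \ref{sec:sharp}).
\item We give one gain schedule under which FL avoids every strict saddle. For analytic problems with a compact regular feasible set, FL then converges almost surely to a second-order KKT point and keeps its $O(1/\sqrt T)$ first-order rate (Section \ref{sec:schedule}).
\item We prove discrete-time counterparts for affine constraints, with an explicit step size (Section \ref{sec:sqp}).
\end{enumerate}
As far as we know, these are the first almost-sure avoidance theorems for a deterministic first-order method based on projections or quadratic programs that do not need strict complementarity. Appendix \ref{app:lit} discusses related work and the origins of our tools.

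\paragraph{Notations:} $\|\cdot\|$ is the Euclidean or operator norm and $[s]_+=\max\{s,0\}$. The Jacobian of $h$ is $J_h$, and $h_B,J_B$ keep only the components in an index set $B$. We write $\Pi_X$ for the projection onto a closed convex set $X$, and $P_L$ for the projection onto a subspace $L$. For a symmetric matrix $H$, $H_L$ is the operator $P_LH$ on $L$. Null sets refer to Lebesgue measure, and $C,c$ are positive constants that may change from line to line.

\section{Feedback Linearization (FL) and second-order KKT points}\label{sec:prelim}

\paragraph{FL for constrained optimization \cite{zhang}.} Consider
\begin{equation}\label{eq:problem}
\textstyle\min_{x\in\bR^n} f(x)\qquad \text{s.t.}\quad h_i(x)=0\ \ (i\in\cE),\qquad h_i(x)\le0\ \ (i\in\cI),
\end{equation}
with nonempty feasible set $X$. Let $\nu(x)$ be the largest constraint violation at $x$. For $\lambda$ with $\lambda_\cI\ge0$, put
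\[
\KKTgap(x,\lambda)=\max\{\|\nabla f(x)+J_h(x)^\top\lambda\|,\ |\lambda_\cI^\top h_\cI(x)|,\ \nu(x)\}.
\]
We study the following dynamics, with gain $k\in(0,\bar k]$ and fixed parameters $\kappa\ge0$, $b>0$.
\begin{tcolorbox}[colback=white,title={\small FL for Equality- and Inequality-Constrained Optimization}]
\begin{equation}\label{eq:FL}
\begin{aligned}
\dot x=v_k(x):=\argmin_v\ &\tfrac12\|v+\nabla f(x)\|^2\\
\text{s.t. }\ &\nabla h_i(x)^\top v=-kh_i(x), &&i\in\cE,\\
&\nabla h_i(x)^\top v\le-kh_i(x)+\kappa[-h_i(x)-b]_+, &&i\in\cI.
\end{aligned}
\end{equation}
\end{tcolorbox}
The control input is a multiplier $\lambda$ of this quadratic program, so $v_k=-(\nabla f+J_h^\top\lambda)$. For $\kappa=0$, \eqref{eq:FL} is the primal form of the FL-proximal method of \cite{zhang} with gain matrix $kI$, which is also the safe gradient flow of \cite{allibhoy}. The optional $\kappa$ term only relaxes inequalities that are far from active.

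\begin{assump}\label{as:smooth}
The functions $f,h$ are $C^2$. Either $h$ is affine, or the gradients of the active constraints are linearly independent (LICQ) at every KKT point.
\end{assump}
\begin{assump}\label{as:lip}
There is an open set $\Omega$ on which $v_k$ is defined for all $k\in(0,\bar k]$. On each compact subset of $\Omega$, $v_k$ is Lipschitz uniformly in $k$.
\end{assump}
Lemma \ref{lem:wellposed} in Appendix \ref{app:aux} verifies Assumption \ref{as:lip} in three settings:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $J_h$ has full row rank everywhere, as in \cite[Assumption 3]{zhang}, and $\Omega=\bR^n$.
\item $h$ is affine, $\kappa=0$ and $\Omega=\bR^n$.
\item $X$ is compact and LICQ holds on $X$. Here $b$ is small, $\kappa$ is large, and $\Omega$ is a forward invariant neighborhood of $X$.
\end{enumerate}

\paragraph{Second-order KKT points.} Let $x^\star$ be a KKT point with multiplier $\lambda^\star$ and active set $\cA\supseteq\cE$. The Lagrangian Hessian and the critical cone are
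\begin{align*}
H&=\textstyle\nabla^2f(x^\star)+\sum_i\lambda_i^\star\nabla^2h_i(x^\star),\\
\cK&=\{u:\ J_\cE(x^\star)u=0,\ J_{\cA\cap\cI}(x^\star)u\le0,\ \nabla f(x^\star)^\top u=0\}.
\end{align*}
Under Assumption \ref{as:smooth}, $H$ is determined by $x^\star$. Let $\cL$ be the finite family of all sums of linear spans of faces of $\cK$. Its smallest and largest members are
\[
L_0=\ker J_\cA(x^\star),\qquad L_1=\operatorname{span}\cK.
\]
Under LICQ, let $S$ consist of the equalities and the inequalities with $\lambda_i^\star>0$. Then $\cL=\{\ker J_B(x^\star):S\subseteq B\subseteq\cA\}$, and strict complementarity means $L_0=L_1$.

We call $x^\star$ a \emph{second-order KKT point} if $H_{L_0}\succeq0$. Otherwise it is a \emph{strict saddle}, with \emph{curvature} $\gamma=-\lambda_{\min}(H_{L_0})>0$. A set is \emph{avoided} if only a null set of initial points have trajectories that stay in $\Omega$ and converge to one of its points in $\Omega$.

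\begin{rmk}[Choice of second-order condition]\label{rmk:weak}
The condition $H_{L_0}\succeq0$ is the standard weak second-order condition \cite{gould}. Nonnegativity of $H$ on all of $\cK$ is hard even to test \cite{murty}, and \eqref{eq:FL} does not enforce it. For $f=4x_1x_2-x_1^2/2$ on $x\ge0$, with $k\le1$ and $\kappa=0$, all initial points in a narrow cone around $(1,1)$ follow $\dot x=-kx$ to the origin. See \cite{nouiehed} for the same effect in projected gradient descent.
\end{rmk}

\section{FL with a constant gain: Saddle Avoidance and Sharpness}

\subsection{Avoidance Results}\label{sec:avoid}
A gain $k$ is \emph{nonresonant} at $x^\star$ if it is not an eigenvalue of $H_L$ for any $L\in\cL$. This excludes finitely many gains at each KKT point. Let $\mu_i$ be the eigenvalues of $H_{L_0}$, and let $p$ be the number of eigenvalues of $H_{L_1}$ below $k$. The \emph{escape index} is
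\begin{equation}\label{eq:index}
\textstyle\sigma_k(x^\star)=\sum_i[k-\mu_i]_+-pk.
\end{equation}

\begin{theorem}\label{thm:constant}
Let Assumptions \ref{as:smooth} and \ref{as:lip} hold and let the gain $k$ be constant. Then \eqref{eq:FL} has the following properties.
\begin{enumerate}[itemsep=0pt]
\item (Escape rate) Let $x^\star\in\Omega$ be a KKT point at which $k$ is nonresonant and $\sigma=\sigma_k(x^\star)>0$. There are an open neighborhood $U$ of $x^\star$ and a constant $C$ such that, for all $T\ge0$,
\[
\operatorname{vol}\{x(0):\ x(t)\in U\text{ for all }0\le t\le T\}\le Ce^{-\sigma T/2}.
\]
\item The set of all such KKT points is avoided. It contains every strict saddle at which $k$ is nonresonant and $\gamma>(n-1)k$.
\item Suppose that there are finitely many KKT points, or that $f$ is quadratic and $h$ is affine. Then every sufficiently small $k$ avoids all strict saddles.
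\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:constant}. Its starting point is that the difference of two nearby trajectories, multiplied by $e^{kt}$, approximately solves a switched system
\begin{equation}\label{eq:switched}
\dot u=P_{L(t)}Au,\qquad A=kI-H_{L_1},\qquad L(t)\in\cL.
\end{equation}
The modes can have different numbers of unstable directions, but none of them decreases $\ip{Au}{u}$. We therefore follow a $p$-dimensional surface on which this form is positive, and show that its volume grows at a rate close to $\sigma$ or higher. The main difficulty is that the cone $\{\ip{Au}{u}\ge0\}$ need not be strictly invariant, so small errors could destroy it over long times. Here the exact output linearization matters: in suitable coordinates, the error in mode $L$ lies in $L$, and errors of that form cannot accumulate.

\subsection{Sharpness of the gain condition}\label{sec:sharp}
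At a strict saddle, the dynamics of every fixed active set is exponentially unstable. One might therefore expect the condition on $k$ to be an artifact of the proof. The next theorem shows that it is needed.

\begin{theorem}\label{thm:sharp}
Let $n\ge4$ be even, $k>0$ and $0<\gamma<(n-2)k$. There are a compactly supported $f\in C^\infty(\bR^n)$ and $n-2$ linearly independent linear inequality constraints with the following properties.
\begin{enumerate}[itemsep=0pt]
\item The origin is a strict saddle of curvature $\gamma$, the gain $k$ is nonresonant there, and $\sigma_k(0)=\gamma-(n-2)k$.
\item For a nonempty open set of strictly feasible initial points, the trajectory of \eqref{eq:FL} with $\kappa=0$ converges to the origin.
\end{enumerate}
\end{theorem}

Thus the condition $\sigma_k>0$ cannot be relaxed to $\sigma_k>-\epsilon k$ for any $\epsilon>0$. The best curvature threshold in even dimension lies between $(n-2)k$ and $(n-1)k$. In the example, the controller repeatedly transfers the growing deviation into the slacks of binding constraints, where it decays at rate $k$. The proof is in Appendix \ref{app:sharp}.

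\section{Extension to all strict saddles by gain scheduling}\label{sec:schedule}
By Theorem \ref{thm:sharp}, no constant gain works for every problem. By Theorem \ref{thm:constant}, each strict saddle is avoided by all sufficiently small gains. We therefore let arbitrarily small gains recur on longer and longer intervals. Let $\operatorname{ev}(j)$ be the largest power of two dividing $j$.
\begin{tcolorbox}[colback=white,title={\small Gain-Scheduled FL}]
\begin{equation}\label{eq:schedule}
\dot x=v_{k(t)}(x),\qquad
k(t)=\begin{cases}\bar k,&0\le t<1,\\ \bar k/\operatorname{ev}(j),& j!\le t<(j+1)!,\quad j\ge1.\end{cases}
\end{equation}
\end{tcolorbox}
Since $\operatorname{ev}(j)\le j$ and $j!\ge2^{j-1}$, we have $k(t)\ge\bar k/(1+\log_2t)$ for $t\ge1$. We can now state our main result.

\begin{theorem}\label{thm:schedule}
Let Assumptions \ref{as:smooth} and \ref{as:lip} hold. Then \eqref{eq:schedule} has the following properties.
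\begin{enumerate}[itemsep=0pt]
\item The set of all strict saddles is avoided.
\item (First-order rate) Suppose that $X$ is compact and setting (b) or (c) holds. Every trajectory starting in $\Omega$ exists for all $t\ge0$, and with bounded multipliers $\lambda(t)$ of \eqref{eq:FL},
\[
\textstyle\inf_{0\le t\le T}\KKTgap(x(t),\lambda(t))=O(1/\sqrt T).
\]
\item (Second-order convergence) Suppose in addition that $f,h$ are real analytic. Every such trajectory has finite length and converges to a KKT point. For almost every $x(0)\in\Omega$, the limit is a second-order KKT point.
\end{enumerate}
\end{theorem}

The saddles need not be isolated, their Hessians may be singular, and any number of active multipliers may vanish. The proof is in Appendix \ref{app:schedule}.

\begin{rmk}[Comparison with squared slacks]
One can restore smoothness by replacing $h_i\le0$ with $h_i+s_i^2=0$ \cite{ding}, and then use the classical theory. This changes the algorithm and can slow it down when a multiplier vanishes. For $\min_{x\ge0}x^2/2$, gradient flow in $s$ with $x=s^2$ gives $x(t)\sim1/(4t)$. In contrast, \eqref{eq:schedule} with $\bar k=1$, $\kappa=0$ and $x(0)>0$ gives $x(t)=x(0)\exp(-\int_0^tk)$.
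\end{rmk}

\section{Discretization and Relationship with SQP}\label{sec:sqp}
For affine constraints and $\kappa=0$, the forward Euler scheme for \eqref{eq:FL} is
\begin{equation}\label{eq:discrete}
x_{t+1}=(1-\eta k_t)\,x_t+\eta k_t\,\Pi_X\big(x_t-k_t^{-1}\nabla f(x_t)\big).
\end{equation}
The choice $\eta k_t=1$ gives the SQP method identified in \cite{zhang}, which here is projected gradient descent. A low gain instead computes a long projected step and takes a small fraction of it. Each iteration still costs one gradient and one projection.

\begin{theorem}\label{thm:discrete}
Let $X$ be a polyhedron with nonempty interior, and let $f\in C^2(\bR^n)$ satisfy $\|\nabla^2f\|\le\ell$ on $X$. Let $0<\eta<1/(\ell+2\bar k)$. For almost every $x_0\in X$, the following statements hold for \eqref{eq:discrete}.
\begin{enumerate}[itemsep=0pt]
\item With a given constant gain $k\le\bar k$, the iterates do not converge to a strict saddle at which $k$ is nonresonant and $\gamma>4nk$.
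\item With $k_t=k(t)$ from \eqref{eq:schedule}, they do not converge to any strict saddle.
\item If moreover $X$ is bounded and $f$ is analytic, the scheduled iterates converge to a second-order KKT point.
\end{enumerate}
\end{theorem}
No constraint qualification is needed. A polyhedron without interior is handled by working in its affine hull. The proof is in Appendix \ref{app:discrete}.

\section{Conclusion}
We showed that the control gain decides whether FL escapes saddles at which strict complementarity fails. We found a sharp criterion for a constant gain, and a schedule that gives almost-sure convergence to second-order KKT points using first derivatives only.

Several limitations remain. The second-order guarantee is asymptotic and concerns the weak condition, so it does not imply local optimality (Remark \ref{rmk:weak}). The proof uses a common gain for all constraints. The discrete result covers only affine constraints, because an Euler step does not linearize a nonlinear output exactly. Finally, the objective in Theorem \ref{thm:sharp} is smooth but not analytic, and we do not know whether every constant gain works for analytic problems.

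\appendix

\section{Related Literature}\label{app:lit}

\paragraph{Control perspective on constrained optimization.} FL of the multipliers was proposed for equality constraints in \cite{cerone} and analyzed globally in \cite{zhang}. Closely related flows come from control barrier functions \cite{allibhoy} and nonsmooth mechanics \cite{muehlebach}. Recent work treats the link between landing methods and SQP \cite{goyens} and distributed FL \cite{ren}. These works study first-order convergence and the stability of solutions. The energy estimate in Appendix \ref{app:schedule} adapts the merit function argument of \cite{zhang}.

\paragraph{Saddle avoidance.} The stable manifold argument is developed in \cite{lee}, and we use the countable covering argument of \cite{panageas} for non-isolated saddles. The closest result to ours is that of Davis and Drusvyatskiy \cite{davis}. They prove that damped proximal methods avoid strict saddles that lie on an active manifold, which makes the iteration map locally smooth. We follow them in using damping to make the iteration invertible. Stochastic subgradient methods are treated under an active manifold assumption in \cite{bianchi}. Other methods reach second-order points by explicitly computing or estimating negative curvature \cite{lu,dimou}.

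The counterexample of \cite{nouiehed} has negative curvature only in directions that leave the boundary. In Theorem \ref{thm:sharp}, the direction of negative curvature is tangent to every active constraint.

\paragraph{Tools.} Using monotone quadratic forms to bound volume growth is a classical idea in smooth dynamics \cite{wojtkowski}. Lemma \ref{lem:chain} can be viewed as an indefinite relative of Meshulam's theorem that successive projections onto finitely many affine subspaces stay bounded \cite{meshulam}. The example in Appendix \ref{app:sharp} uses the principle that mixing directions can stabilize a system whose trace is negative \cite{arnold}.

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}
Fix a KKT point $x^\star$ and a nonresonant gain $k$ with $\sigma=\sigma_k(x^\star)>0$. On $L_1$, put
\[
A=kI-H_{L_1},\qquad q(u)=\ip{Au}{u}.
\]
Nonresonance means that $q$ is nondegenerate on every $L\in\cL$. Let $E_+\subseteq L_1$ be the span of the eigenvectors of $A$ with positive eigenvalues. Its dimension is $p$, and $p\ge1$ because $\sigma>0$ forces some $\mu_i<k$. For $u\in L_1$ and $\epsilon\ge0$, define the compact convex set
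\[
\cD_\epsilon(u)=\operatorname{conv}\bigcup_{L\in\cL}\{d\in L:\ \|d-P_LAu\|\le\epsilon\}.
\]
We write its elements as convex combinations $\sum_L\theta_Ld_L$, with one vector $d_L$ from each set in the union.

\subsection{The local model}
\begin{lemma}\label{lem:model}
There are $C^2$ coordinates $z$ centered at $x^\star$ in which \eqref{eq:FL} reads $\dot z=-kz+N(z)$, where $N$ is Lipschitz and takes values in $L_1$. For every $\epsilon>0$ there is a ball around $0$ in which
\begin{equation}\label{eq:model}
N(z')-N(z)\in\cD_{\epsilon\|u\|}(u)\qquad\text{whenever }u=z'-z\in L_1.
\end{equation}
If $h$ is affine, one can take $z=x-x^\star$.
\end{lemma}
\begin{proof}
We first show that $N$ is a Lipschitz selection of finitely many $C^1$ maps $N_L$, with $L\in\cL$, such that
\begin{equation}\label{eq:pieces}
N_L(z)\in L\ \text{ for all }z\text{ near }0,\qquad DN_L(0)=P_L(kI-H).
\end{equation}

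\emph{The LICQ case.} Drop the constraints outside $\cA$ from the quadratic program. Near $x^\star$, the solution and multiplier of the reduced program are Lipschitz, as in Lemma \ref{lem:wellposed}(a). At $x^\star$ they equal $0$ and $\lambda^\star_\cA$. The dropped constraints have positive right-hand sides, so near $x^\star$ the reduced solution is $v_k$, and the constraints in $S$ are binding. Hence $v_k(x)$ equals one of the $C^1$ fields
\[
v^B=-\nabla f+J_B^\top(J_BJ_B^\top)^{-1}(J_B\nabla f-kh_B),\qquad S\subseteq B\subseteq\cA.
\]
Each has the form $-(\nabla f+J_B^\top\lambda^B)$ with $\lambda^B(x^\star)=\lambda_B^\star$. Each vanishes at $x^\star$ and satisfies $J_Bv^B=-kh_B$. With $L=\ker J_B(x^\star)$, differentiating these two expressions gives
\[
P_LDv^B(x^\star)=-P_LH,\qquad (I-P_L)Dv^B(x^\star)=-k(I-P_L).
\]
Thus $Dv^B(x^\star)=-kI+P_L(kI-H)$.

Put $J=J_\cA(x^\star)$ and
\[
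z=\psi(x)=x-x^\star+J^\top(JJ^\top)^{-1}\big(h_\cA(x)-J(x-x^\star)\big).
\]
Then $D\psi(x^\star)=I$ and $Jz=h_\cA(x)$. Define $N_L(z)=D\psi(x)v^B(x)+kz$. We get $J_B(x^\star)N_L(z)=J_B(x)v^B(x)+kh_B(x)=0$, and \eqref{eq:pieces} follows.

\emph{The affine case.} Near $x^\star$ the $\kappa$ term affects only slack constraints, so $v_k(x)=k(\Pi_X(x-\nabla f(x)/k)-x)$. The reduction lemma for polyhedra \cite[Lemma 2E.4]{dontchev} gives
\[
\Pi_X(x^\star-\nabla f(x^\star)/k+w)=x^\star+\Pi_\cK(w)\quad\text{for small }w.
\]
Hence $N(z)=\Pi_\cK\big(kz-\nabla f(x^\star+z)+\nabla f(x^\star)\big)$. At each point, $\Pi_\cK$ agrees with the projection onto the span of a face of $\cK$. This gives \eqref{eq:pieces}.

\emph{Conclusion.} Restrict $N$ to the segment from $z$ to $z'$. Almost everywhere on the part of the segment where $N=N_L$, its derivative equals $DN_L(\cdot)u$. By \eqref{eq:pieces}, this vector lies in $L$, and in a small ball it is within $\epsilon\|u\|$ of $P_LAu$. Integrating along the segment proves \eqref{eq:model}.
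\end{proof}

\subsection{Errors do not accumulate}
An \emph{$\epsilon$-chain} is a finite sequence $u_0,\dots,u_M$ in $L_1$ with
\[
u_{j+1}\in u_j+\tau_j\cD_\epsilon(u_j),\qquad 0\le\tau_j\le1/\|A\|.
\]
Its \emph{rise} is $q(u_M)-q(u_0)$ and its \emph{displacement} is $\|u_M-u_0\|$. For one step $u^+=u+\tau\sum\theta_Ld_L$, convexity gives $\|u^+-u\|^2\le\tau^2\sum\theta_L\|d_L\|^2$. Therefore
\begin{equation}\label{eq:step}
q(u^+)-q(u)\ge\tau\sum_L\theta_L\big(2\ip{P_LAu}{d_L}-\|d_L\|^2\big)\ge\tau\sum_L\theta_L\big(\|P_LAu\|^2-\epsilon^2\big).
\end{equation}
Since $\|P_LAu\|^2\ge\frac12\|d_L\|^2-\epsilon^2$, we also have
\begin{equation}\label{eq:step2}
q(u^+)-q(u)\ge\tfrac12\|A\|\,\|u^+-u\|^2-2\epsilon^2/\|A\|.
\end{equation}
Summing \eqref{eq:step2} would lose an amount proportional to the number of steps. The next lemma has no such loss.

\begin{lemma}\label{lem:chain}
Every compact set $K\subseteq L_1$ has the following property. For each $\rho>0$ there are $c,\epsilon>0$ such that every $\epsilon$-chain in $K$ with displacement at least $\rho$ has rise at least $c$.
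\end{lemma}
\begin{proof}
Call a compact set \emph{good} if it has this property. Chains in a good set \emph{lose little}: for each $\delta>0$, their rise is at least $-\delta$ once $\epsilon$ is small. Indeed, small displacements are handled by uniform continuity of $q$, and the others by goodness. By \eqref{eq:step2}, single steps also lose little, and a step of length at least $\rho$ has rise bounded below by a positive constant once $\epsilon$ is small.

\emph{Step 1: goodness is local.} Suppose that $K$ is covered by the interiors of good closed balls. Take a finite subcover, and $r>0$ such that every closed ball of radius $2r$ centered in $K$ lies in a member of it. For $0<s\le r$, an \emph{$s$-piece} is a chain in $K$ whose last point is its first point at distance at least $s$ from its start.

If the last step of an $s$-piece has length at most $s$, the whole piece lies in a good ball. Otherwise \eqref{eq:step2} applies to the last step, and the earlier part lies in a good ball and loses little. In both cases the rise is at least some $c(s)>0$ once $\epsilon$ is small.

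Given $\rho$, put $s_1=\min\{\rho,r\}$. Choose $s_2\le r$ so that $q$ changes by at most $c(s_1)/2$ between points of $K$ at distance below $s_2$. A chain with displacement at least $\rho$ consists of one $s_1$-piece, some $s_2$-pieces, and a remainder with displacement below $s_2$. Its rise is at least $c(s_1)/2$, so $K$ is good.

\emph{Step 2: a local splitting.} For $a\in L_1$, let $L(a)$ be the sum of all members of $\cL$ orthogonal to $Aa$, or $\{0\}$ if there are none. We prove by induction on $\dim L(a)$ that $a$ is the center of a good ball. By Step 1, this proves the lemma.

Since $\cL$ is closed under sums, $q$ is nondegenerate on $L(a)$. So each $u\in L_1$ splits uniquely as
\[
u=y+w,\qquad y\in L(a),\qquad Aw\perp L(a),\qquad q(u)=q(y)+q(w).
\]
The point $a$ has $y=0$, and $P_LAa\ne0$ for every $L\not\subseteq L(a)$. Choose $\beta>0$ and a closed ball $B$ around $a$ on which $\|Ay\|\le\beta$, and on which $\|P_LAu\|\ge4\beta$ for all $L\not\subseteq L(a)$.

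Consider one step in $B$, with $\epsilon\le\beta$. If $L\subseteq L(a)$, then $d_L$ does not move $w$ and $\ip{Aw}{d_L}=0$. If $L\not\subseteq L(a)$, then $\|d_L\|\ge3\beta$ and
\[
\ip{Aw}{d_L}=\ip{P_LAu}{d_L}-\ip{Ay}{d_L}\ge\|d_L\|(\|d_L\|-2\beta)\ge\beta\|d_L\|.
\]
Put $m=\tau\sum_{L\not\subseteq L(a)}\theta_L\|d_L\|$. Then $\|w^+-w\|\le Cm$, with $C$ depending only on the splitting, and
\[
q(w^+)-q(w)\ge2\beta m-\|A\|\,\|w^+-w\|^2.
\]
After shrinking $B$, the right side is at least $\beta m$. Summing over the steps, we find $c_1>0$ such that every $\epsilon$-chain in $B$ satisfies
\begin{equation}\label{eq:wmono}
q(w_M)-q(w_0)\ge c_1\|w_M-w_0\|.
\end{equation}

\emph{Step 3: the induction.} For $u\in B$ we have $L(u)\subseteq L(a)$. Equality would give $Ay\perp L(a)$, and hence $y=0$. By the induction hypothesis and Step 1, the set $K_\delta=\{u\in B:\|y\|\ge\delta\}$ is good for every $\delta>0$. It is empty in the base case $L(a)=\{0\}$.

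A chain in $B$ either lies in $K_\delta$ or can be cut at its first and last points with $\|y\|<\delta$. This produces at most five parts: a chain in $K_\delta$, one step, a middle chain, one step, and another chain in $K_\delta$. Both endpoints of the middle chain have $\|y\|<\delta$. If its displacement is $s$, then by \eqref{eq:wmono} its rise is at least
\begin{equation}\label{eq:middle}
c_1(s-2\delta)-2\|A\|\delta^2.
\end{equation}
Taking first $\delta$ and then $\epsilon$ small shows that all chains in $B$ lose little.

Now fix $\rho$, and choose $\delta$ so that \eqref{eq:middle} is positive at $s=\rho/5$. If a chain in $B$ has displacement at least $\rho$, one of its parts has displacement at least $\rho/5$. For all small $\epsilon$, that part has rise at least a fixed $c>0$. The portions before and after it are chains in $B$, so each loses at most $c/4$ when $\epsilon$ is smaller still. Hence $B$ is good.
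\end{proof}

\begin{lemma}\label{lem:cone}
There are $\alpha,\epsilon_0>0$ with the following property. If $0\ne u_0\in E_+$ and $u_{j+1}\in u_j+\tau_j\cD_{\epsilon_0\|u_j\|}(u_j)$ with $0\le\tau_j\le1/\|A\|$, then $q(u_j)\ge\alpha\|u_j\|^2>0$ for all $j$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:chain} to the ball of radius $5$ with $\rho=1/2$, obtaining $c$. Choose $\alpha\le c/125$ such that $q\ge5\alpha\|\cdot\|^2$ on $E_+$. Choose $\epsilon_0\le\|A\|$ so small that $2\epsilon_0$-chains in this ball satisfy the lemma and always have rise at least $-\alpha$.

Suppose that $\|u_0\|=1$ and $q(u_0)\ge5\alpha$. Let $M\le\infty$ be the first index with $\|u_M-u_0\|\ge1/2$. For $j<M$ we have $\|u_j\|\le3/2$, and one step at most triples the norm. So up to $M$ the sequence is a $2\epsilon_0$-chain in the ball. For $j<M$ this gives $q(u_j)\ge4\alpha\ge\alpha\|u_j\|^2$. If $M$ is finite, then $q(u_M)\ge c\ge5\alpha\|u_M\|^2$. The recursion is homogeneous, so we can normalize $u_M$ and repeat.
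\end{proof}

\subsection{Volume growth}
\begin{lemma}\label{lem:trace}
Let $Y:E_+\to L_1$ be linear with $W=Y^\top AY\succ0$. Then
\[
\textstyle\tr\big(W^{-1}Y^\top AP_{L_0}AY\big)\ge\sum_i[k-\mu_i]_+.
\]
\end{lemma}
\begin{proof}
Put $R=AYW^{-1}Y^\top A\succeq0$. Write $u\in L_1$ as $u=Y\xi+w$ with $Y^\top Aw=0$. The range of $Y$ is a positive subspace of $q$ of the maximal dimension $p$, so $q(w)\le0$. Hence $\ip{Ru}{u}=q(Y\xi)\ge q(u)$.

The trace in the lemma equals $\sum_i\ip{Re_i}{e_i}$, where $e_i$ is an orthonormal eigenbasis of $H_{L_0}$. Each term is at least $0$ and at least $q(e_i)=k-\mu_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
We begin with Statement 1. Choose $\epsilon\le\epsilon_0/2$ with $p\epsilon\|A\|/\alpha\le\sigma/2$. Let $B$ be a small open ball on which \eqref{eq:model} holds, and let $\Phi_t$ be the flow in the coordinates $z$. Fix $T$ and an affine plane parallel to $E_+$. Let $Z$ be the relatively open set of points in this plane whose trajectories stay in $B$ on $[0,T]$.

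For distinct $z,z'\in Z$, put $u(t)=e^{kt}(\Phi_t(z')-\Phi_t(z))$. Since $N$ takes values in $L_1$, we have $u(t)\in L_1$, and so $\dot u\in\cD_{\epsilon\|u\|}(u)$. On a sufficiently short interval $[t,t+\tau]$, all these velocities lie in the convex set $\cD_{2\epsilon\|u(t)\|}(u(t))$. Lemma \ref{lem:cone} therefore applies to fine samplings of $u$. Using also $L\supseteq L_0$ for all $L\in\cL$, we obtain
\begin{equation}\label{eq:two}
q(u)\ge\alpha\|u\|^2>0,\qquad
\frac{d}{dt}q(u)\ge2\|P_{L_0}Au\|^2-\frac{2\epsilon\|A\|}{\alpha}\,q(u).
\end{equation}
Since $q(u)\le\|A\|\,\|P_{E_+}u\|^2$, the Lipschitz map $P_{E_+}\Phi_T$ is injective on $Z$.

By Rademacher's theorem, at almost every $z\in Z$ the restriction $\Phi_t|_Z$ is differentiable for all rational $t\le T$. The difference quotients are uniformly Lipschitz in $t$, so differentiability holds for all $t\le T$. At such a point, let
\[
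Y(t)=e^{kt}D(\Phi_t|_Z)(z),\qquad W(t)=Y(t)^\top AY(t).
\]
Both are Lipschitz in $t$. Passing to the limit in the integrated form of \eqref{eq:two} gives, for almost every $t$,
\[
\dot W\succeq2Y^\top AP_{L_0}AY-\frac{2\epsilon\|A\|}{\alpha}W.
\]
In particular, $W$ stays positive definite. By Lemma \ref{lem:trace} and the choice of $\epsilon$,
\[
\frac{d}{dt}\log\det W\ge2(\sigma+pk)-\sigma.
\]
So the Jacobian of $P_{E_+}\Phi_T|_Z$ has absolute value at least
\[
e^{-pkT}\big(\det W(T)/\|A\|^p\big)^{1/2}\ge c\,e^{\sigma T/2},
\]
with $c$ independent of $z$, $T$ and the plane. The image of this injective map lies in the bounded set $P_{E_+}B$. By the area formula, the $p$-dimensional volume of $Z$ is at most $Ce^{-\sigma T/2}$. Integrating over the parallel planes that meet $B$, and returning to the coordinates $x$, proves Statement 1.

For Statement 2, the neighborhoods $U$ from Statement 1 cover the set in question, and there is a countable subcover. A trajectory that converges to a point of the set stays in one of these neighborhoods after some integer time $t_0$. By Statement 1, $x(t_0)$ then lies in a null set. By Assumption \ref{as:lip}, the map $x(0)\mapsto x(t_0)$ has a locally Lipschitz inverse, so $x(0)$ also lies in a null set. We take the union over $U$ and $t_0$. The last claim follows from $\sigma_k\ge k+\gamma-nk$.

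For Statement 3, either hypothesis allows only finitely many pairs $(H,\cK)$. Hence there are finitely many curvatures and finitely many resonant gains, and Statement 2 covers all strict saddles when $k$ is small.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
We first find a stable periodic switching between the linear modes. We then construct an objective that makes FL follow it.

Put $d=n-2$ and $a=k+\gamma<(d+1)k$. Write $\bR^{1+d}=\bR e\oplus\bR^d$ as an orthogonal sum, with $\|e\|=1$. Choose linearly independent, pairwise nonorthogonal unit vectors $u_1,\dots,u_d\in\bR^d$, and let
\[
\cC=\bR e+\operatorname{cone}\{u_1,\dots,u_d\}.
\]
This cone is defined by $d$ independent linear inequalities. For $F\subseteq\{1,\dots,d\}$, let $Q_F$ be the projection onto $\operatorname{span}\{u_i:i\in F\}$. The projections onto the spans of the faces of $\cC$ are $P_F=ee^\top+Q_F$.

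\begin{lemma}\label{lem:pulse}
There are $A\succ0$ with $\ip{Ae}{e}=a$, and a finite product $M$ of matrices $\exp(tP_FA)$ with $t>0$, such that $\ip{Ae}{M^je}=0$ for $j=1,\dots,d$.
\end{lemma}
\begin{proof}
For $y\in\bR^d$, put $y_0=1$ and define $g_1,\dots,g_d$ successively by $y_j=\sum_{i=1}^jg_iy_{j-i}$. Let $G(y)$ map the standard basis vector $e_i$ of $\bR^d$ to $g_ie_1+e_{i+1}$, where $e_{d+1}=0$. The numbers $\ip{e_1}{G(y)^je_1}$ satisfy the same recursion, so they equal $y_j$ for $j\le d$. At $y^\star=(-1,0,\dots,0)$ all $g_i$ equal $-1$, and $\det G(y^\star)=(-1)^d=1$.

Every real matrix with positive determinant is a product of five symmetric positive definite matrices \cite{ballantine}. By Sard's theorem, the product map has a smooth local right inverse near some matrix $G_0$. Write
\[
G(y)=\big(G(y)G(y^\star)^{-1}G_0\big)\big(G_0^{-1}G(y^\star)\big).
\]
On a small closed ball $B$ around $y^\star$, this gives $G(y)=\prod_{l=1}^{10}\exp Z_l(y)$ with $Z_l$ symmetric and continuous.

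On $\bR^d$, put $R=(\sum_FQ_F)^{-1/2}$ and $C_F=RQ_FR$, so that $\sum_FC_F=I$. The matrices $C_F$ span the symmetric matrices, because $Q_{\{i\}}=u_iu_i^\top$ and
\[
\big(1-\ip{u_i}{u_j}^2\big)Q_{\{i,j\}}=u_iu_i^\top+u_ju_j^\top-\ip{u_i}{u_j}(u_iu_j^\top+u_ju_i^\top).
\]
For a large constant $s$, we can therefore write $Z_l(y)+sI=\sum_F\theta_{l,F}(y)C_F$ with continuous positive coefficients. Put $\Lambda=e^{10s}$. Take $s$ so large that $\hat y=-(1,\Lambda^{-1},\dots,\Lambda^{1-d})$ lies in the interior of $B$. Define
\[
\beta=\sqrt{a/(1+\Lambda)}\,\big(\sqrt\Lambda\,e+e_1\big),\qquad \|\beta\|^2=a.
\]

For an integer $r\ge1$, let $\Gamma$ be the invertible map with $\Gamma e=\beta$ and $\Gamma=rR$ on $\bR^d$. Put $A=\Gamma^\top\Gamma$. Then $\ip{Ae}{e}=a$. Extending $C_F$ by $C_Fe=0$, we have
\[
\Gamma(P_FA)\Gamma^{-1}=\beta\beta^\top+r^2C_F.
\]
By the Lie product formula, uniformly on $B$ as $r\to\infty$,
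\[
M_r(y):=\prod_{l=1}^{10}\Big(\prod_F\exp\big(r^{-3}\theta_{l,F}(y)(\beta\beta^\top+r^2C_F)\big)\Big)^r\longrightarrow\operatorname{diag}\big(1,\Lambda G(y)\big).
\]
Hence the continuous maps
\[
y\mapsto\Big(\frac{1+\Lambda}{a\Lambda^j}\ip{\beta}{M_r(y)^j\beta}\Big)_{j=1}^d
\]
converge uniformly to $y\mapsto y-\hat y$. By Brouwer's theorem, they have a zero $y\in B$ when $r$ is large. Take $M=\Gamma^{-1}M_r(y)\Gamma$. Then $\ip{Ae}{M^je}=\ip{\beta}{M_r(y)^j\beta}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{A stable switching.} Run the mode $F=\emptyset$ for time $T$, and then the sequence of modes that produces $M$, of total duration $T_0$. The resulting matrix is
\[
M\exp(TP_\emptyset A)=M+a^{-1}(e^{aT}-1)\,Me(Ae)^\top.
\]
If $\zeta$ is one of its eigenvalues and $|\zeta|\ge2\|M\|$, then Lemma \ref{lem:pulse} gives
\[
1=\frac{e^{aT}-1}{a}\sum_{j\ge1}\zeta^{-j}\ip{Ae}{M^je}=O\big(e^{aT}|\zeta|^{-d-1}\big).
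\]
So the spectral radius is $O(e^{aT/(d+1)})$. Since $a<(d+1)k$, we can fix $T$ such that it is below $e^{k(T+T_0)}$. Repeating this sequence defines a periodic signal $F(t)$ for which
\begin{equation}\label{eq:stable}
\dot u=-ku+P_{F(t)}Au
\end{equation}
is exponentially stable.

\emph{Forcing the switching.} For each $F$, there is a nonempty open cone on which $\Pi_\cC=P_F$. Choose $\omega_F$ in it. Let $\chi$ be smooth and periodic, and positive except at the switching times, where all its derivatives and its value vanish. Put $\omega(t)=\chi(t)\omega_{F(t)}$. Both $\omega$ and $\Pi_\cC(\omega)$ are smooth.

The Lipschitz periodic system
\begin{equation}\label{eq:periodic}
\dot u=-ku+\Pi_\cC(\omega(t)+Au)-\Pi_\cC(\omega(t))
\end{equation}
agrees with \eqref{eq:stable} whenever $\|u\|\le c\chi(t)$. As $u(0)\to0$, the set of exceptional times in one period has measure tending to zero, and the discrepancy there is $O(\|u(0)\|)$. Hence the period map of \eqref{eq:periodic} is differentiable at $0$, and its derivative is the period map of \eqref{eq:stable}. In a suitable norm, it sends a small closed ball $B_0$ around $0$ into its interior. By Gronwall's inequality, this remains true after adding a sufficiently small bounded perturbation to \eqref{eq:periodic}.

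\emph{The objective.} For $\tau\ge1$, define
\[
\rho(\tau)=e^{-\sqrt\tau},\qquad
\bar z(\tau)=\int_1^\tau e^{-k(\tau-s)}\rho(s)\Pi_\cC(\omega(s))\,ds,\qquad
\Xi=\rho\,\omega-A\bar z.
\]
We have $\bar z\in\cC$. Since $\rho(s)\le\rho(\tau)e^{\sqrt{\tau-s}}$, we also have $\bar z=O(\rho)$. The equation $\bar z'=-k\bar z+\rho\Pi_\cC(\omega)$ then shows that $\Xi$ and each of its derivatives are $O(\rho)$.

Put $\xi(w)=\Xi(w^{-2})$ for $0<|w|<1$, and $\xi(0)=0$. This function is smooth, and all its derivatives vanish at $0$. On the feasible set $\cC\times\bR\subseteq\bR^n$, consider
\[
f(z,w)=\tfrac12\ip{(kI-A)z}{z}-\ip{\xi(w)}{z}+\tfrac18w^4.
\]
Multiply $f$ by a smooth cutoff that equals one near the origin and has compact support in $\{|w|<1\}$.

At the origin, $\nabla f=0$ and $kI-H=\operatorname{diag}(A,k)\succ0$. So $k$ is nonresonant and $p=n$. The space $L_0$ is spanned by $e$ and the $w$-axis, and $H_{L_0}$ has eigenvalues $-\gamma$ and $0$. This proves Statement 1.

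\emph{The trajectories.} Near the origin, \eqref{eq:FL} reads
\[
\dot z=-kz+\Pi_\cC(Az+\xi(w)),\qquad \dot w=-\tfrac12w^3+\ip{\xi'(w)}{z}.
\]
For $w>0$, substitute $\tau=w^{-2}$ and $z=\bar z(\tau)+\rho(\tau)u$. Then $Az+\xi(w)=\rho(\omega+Au)$. While $u$ is bounded,
\begin{align*}
\dot\tau&=1+4\tau^3\ip{\Xi'(\tau)}{z}=1+O(\tau^3\rho^2),\\
\frac{du}{d\tau}&=-ku+\Pi_\cC(\omega(\tau)+Au)-\Pi_\cC(\omega(\tau))+O(\tau^{-1/2}).
\end{align*}
Start with $u\in B_0$ at a large multiple $\tau_0$ of the period. Then $u$ returns to $B_0$ after every period and stays bounded in between. Hence $\tau\to\infty$ and $(z,w)\to0$, and the cutoff is never reached.

The flow crosses the hyperplane $w=\tau_0^{-1/2}$ transversally. So the basin of the origin contains a neighborhood of the feasible point $(\bar z(\tau_0),\tau_0^{-1/2})$. This neighborhood meets the interior of the feasible set, which proves Statement 2.
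\end{proof}

\section{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}
\begin{proof}
We begin with Statement 1. For each strict saddle in $\Omega$, choose a nonresonant gain $k=\bar k2^{-i}$ with $(n-1)k<\gamma$. Take $U$ and $\sigma$ from Theorem \ref{thm:constant}, with $\overline U$ compact in $\Omega$. By the covering argument used there, it suffices to prove the following. For each integer $t_0$, the set $Z$ of states at time $t_0$ whose trajectories remain in $U$ forever is null.

Let $\ell$ be a Lipschitz constant on $\overline U$ that is valid for all gains. There are arbitrarily large $j$ for which the gain equals $k$ on $[j!,(j+1)!)$, an interval of length $j\cdot j!$. By Theorem \ref{thm:constant}, the image of $Z$ at time $j!$ has outer measure at most $Ce^{-\sigma j\cdot j!/2}$. By Gronwall's inequality, the map from this image back to $Z$ is $e^{\ell j!}$-Lipschitz. So the outer measure of $Z$ is at most
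\[
C\exp\big((n\ell-\sigma j/2)\,j!\big),
\]
which tends to zero along these $j$.

We now prove Statement 2. By Lemma \ref{lem:wellposed}, the trajectory stays in a compact subset of $\Omega$, the multipliers can be chosen bounded, and
\[
\textstyle\nu(x(t))\le\bar\nu(t):=\nu(x(0))\exp\big(-\int_0^tk\big).
\]
Put $v=\dot x$ and $g=\sum_{i\in\cI}\lambda_i|h_i|$. Complementarity in \eqref{eq:FL} gives
\[
\frac{d}{dt}f(x)=-\|v\|^2-\lambda^\top J_hv\le-\|v\|^2+k\lambda^\top h\le-\|v\|^2-kg+C_1k\bar\nu.
\]
Hence the bounded function $E=f(x)+(C_1+1)\bar\nu$ satisfies
\begin{equation}\label{eq:energy}
\dot E\le-\|v\|^2-k(g+\bar\nu).
\end{equation}
At some $t\in[T/2,T]$ we have $-\dot E\le C/T$. At that time, $\|v\|=O(T^{-1/2})$ and $g+\bar\nu=O(T^{-1}\log T)$. This proves the rate.

For Statement 3, let $E_\infty=\lim E(t)$ and $D=\|v\|^2+g+\bar\nu$. Consider the analytic function
\[
\textstyle F(x,s)=f(x)+\sum_{i\in\cE}s_ih_i(x)+\sum_{i\in\cI}s_i^2h_i(x),
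\]
evaluated at $s_i=\lambda_i$ for $i\in\cE$ and $s_i=\sqrt{\lambda_i}$ for $i\in\cI$. These points lie in a compact set, and they satisfy
\[
\|\nabla F\|^2\le CD,\qquad |E-F|\le CD.
\]
The {\L}ojasiewicz inequality \cite{loj} gives $\theta\in(1/2,1)$ such that $|F-E_\infty|^\theta\le C\|\nabla F\|$ on this compact set whenever $|F-E_\infty|$ is small. For large $t$, it follows that $(E-E_\infty)^{2\theta}\le CD$ when $D$ is small. The same bound is immediate when $D$ is bounded away from zero.

By \eqref{eq:energy}, $\dot E\le-ck(t)(E-E_\infty)^{2\theta}$ for large $t$. Integrating and using the lower bound on $k(t)$, we find $\delta>0$ with
\[
E(t)-E_\infty\le C(t/\log t)^{-1/(2\theta-1)}\le Ct^{-1-2\delta}.
\]
The Cauchy-Schwarz inequality and \eqref{eq:energy} now give
\begin{equation}\label{eq:length}
\int_T^{2T}\|v\|\,dt\le\big(T(E(T)-E_\infty)\big)^{1/2}\le CT^{-\delta}.
\end{equation}
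Summing over dyadic $T$ shows that the trajectory has finite length and converges. Since $\int k=\infty$, \eqref{eq:energy} forces $D\to0$ along a sequence of times. The multipliers are bounded, so the limit is a KKT point. By Statement 1, it is a second-order KKT point for almost every $x(0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}
\begin{proof}
The iteration is $x\mapsto x+\eta v_k(x)$. It maps $X$ into itself because $\eta k<1$. On $X$, the field $v_k$ is $(\ell+2\bar k)$-Lipschitz. So the iteration is injective on $X$, and its inverse has Lipschitz constant at most $(1-\eta(\ell+2\bar k))^{-1}$, uniformly in $k$.

Fix a strict saddle at which $k$ is nonresonant and $\gamma>4nk$, and use the notation of Appendix \ref{app:constant} with $z=x-x^\star$. Put $\tau=\eta/(1-\eta k)$. Since $\|A\|\le\ell+k$, we have $\tau\|A\|\le1$. Consider two orbits that stay in the ball of Lemma \ref{lem:model} and whose initial difference lies in $E_+$. Then $u_t=(1-\eta k)^{-t}(z_t'-z_t)$ satisfies
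\[
u_{t+1}\in u_t+\tau\cD_{\epsilon\|u_t\|}(u_t).
\]
For $\epsilon\le\epsilon_0$, Lemma \ref{lem:cone} gives injectivity after projection onto $E_+$, as before.

Define $Y_t$ and $W_t$ as in the proof of Theorem \ref{thm:constant}, with the factor $(1-\eta k)^{-t}$ in place of $e^{kt}$. Put $\epsilon'=\tau\epsilon^2/\alpha$. By \eqref{eq:step},
\[
W_{t+1}\succeq(1-\epsilon')W_t+\tau Y_t^\top AP_{L_0}AY_t.
\]
We have $\det(I+R)\ge1+\tr R$ for $R\succeq0$, so Lemma \ref{lem:trace} yields
\[
(1-\eta k)^{2p}\frac{\det W_{t+1}}{\det W_t}\ge(1-\epsilon')^p(1-2n\eta k)(1+\eta\gamma).
\]
Since $\gamma>4nk$ and $\eta\gamma\le1$,
\[
(1-2n\eta k)(1+\eta\gamma)>(1-\eta\gamma/2)(1+\eta\gamma)\ge1.
\]
For small $\epsilon$, the projected Jacobian therefore grows exponentially. By the area formula and Fubini's theorem, the points that stay near $x^\star$ for $T$ steps have volume at most $Ce^{-cT}$. Statement 1 follows from the covering argument in Appendix \ref{app:constant}. Statement 2 follows from the first part of Appendix \ref{app:schedule}, with a gain satisfying $4nk<\gamma$ and with the uniform bound on the inverse iteration in place of Gronwall's inequality.

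For Statement 3, feasibility and the descent lemma give
\[
f(x_{t+1})\le f(x_t)-\eta\big(\tfrac12\|v_{k_t}(x_t)\|^2+k_tg_t\big).
\]
This is the discrete form of \eqref{eq:energy}, with $\bar\nu=0$. Put $r_t=f(x_t)-\lim_sf(x_s)$. The same {\L}ojasiewicz estimate gives $r_{t+1}\le r_t-ck_tr_t^{2\theta}$ for large $t$. While $r_{t+1}>0$, convexity yields $r_{t+1}^{1-2\theta}-r_t^{1-2\theta}\ge c(2\theta-1)k_t$. Hence $r_t=O(t^{-1-2\delta})$, and \eqref{eq:length} holds with a sum in place of the integral. The iterates converge, the limit is a KKT point because $\sum k_t=\infty$, and Statement 2 applies.
\end{proof}

\section{Auxiliaries}\label{app:aux}
\begin{lemma}\label{lem:wellposed}
Assumption \ref{as:lip} holds in settings (a), (b) and (c) of Section \ref{sec:prelim}. In setting (b) with $X$ compact, and in setting (c), each trajectory stays in a compact subset of $\Omega$, admits bounded multipliers, and satisfies $\nu(x(t))\le\nu(x(0))\exp(-\int_0^tk)$.
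\end{lemma}
\begin{proof}
The bound on $\nu$ follows from the constraints in \eqref{eq:FL}, since the $\kappa$ term vanishes when $h_i\ge0$.

(a) The multiplier minimizes a quadratic with Hessian $J_hJ_h^\top\succ0$ over a fixed closed convex cone. Its coefficients are locally bounded and locally Lipschitz in $x$, uniformly in $k\le\bar k$. By strong convexity, so are $\lambda$ and $v_k$.

(b) The constraints in \eqref{eq:FL} say that $x+v/k\in X$. Hence $v_k(x)=k(\Pi_X(x-\nabla f(x)/k)-x)$, whose Lipschitz constant exceeds that of $\nabla f$ by at most $2k$. The trajectory stays in the convex hull of $X$ and $x(0)$. Multipliers supported on linearly independent constraint gradients exist, and they are bounded on compact sets.

(c) By compactness, there are $b>0$ and a compact neighborhood $\mathcal N$ of $X$ with the following property. At each $x\in\mathcal N$, the gradients indexed by $\cE\cup\{i\in\cI:h_i(x)\ge-3b\}$ are linearly independent, with a uniform lower bound on their smallest singular value. Near a given point of $\mathcal N$, keep only this index set $B$ in \eqref{eq:FL}.

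The minimum-norm solution of $J_Bv=-kh_B$ is feasible for the reduced program. So its optimal solution and multiplier are bounded independently of the point, of $k$ and of $\kappa$. Nearby, each dropped constraint has $h_i\le-2b$, so its right-hand side is at least $\kappa b$. For large $\kappa$, the reduced solution satisfies the dropped constraints, and the argument of (a) applies.

Finally, take $\Omega=\{x\in\operatorname{int}\mathcal N:\nu(x)<\min_{\partial\mathcal N}\nu\}$. A trajectory starting there stays in the compact set $\{x\in\mathcal N:\nu(x)\le\nu(x(0))\}\subseteq\Omega$.
\end{proof}

\end{document}
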